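# Scenario Tests of Stability under Normal Perturbations: the Optimal Sample Size Exponent

Claude

*Autonomous unpublished manuscript*

**Summary.** Nemirovski and Shapiro showed that few amplified scenarios can certify a chance constraint, provided that the admissible perturbations form a convex set. We determine how much of this survives for a nonconvex requirement, the stability of a matrix depending affinely on a normal random vector. A test evaluates the spectral radius at points of its choice. It must reject systems which are unstable with probability above $\varepsilon$. It must accept systems whose spectral radius, at each perturbation level up to $r$, is at most $e^{-\kappa}$ with probability at least $1-\varepsilon$. For fixed $\kappa>0$ and $r\ge1$, the least number of evaluations sufficient in all dimensions is
$$\varepsilon^{-1/(1+r^2\sinh^2\kappa)+o(1)},\qquad\varepsilon\to0 .$$
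The same formula holds for membership tests with compact convex pole regions, $\kappa$ being a value of a Green function. For continuous time systems with only a decay rate margin, no fixed amplification lowers the exponent of such tests below 1. When the matrices are given explicitly, no polynomial time method replaces the amplification of order $1/\kappa$ by a smaller power of $1/\kappa$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Key words:** Chance constraints, scenario approach, probabilistic robustness, oracle complexity, Remez inequality.

## 1 Introduction

Consider a linear dynamical system with the uncertain $m\times m$ matrix
$$A(x)=A_0+\sum_{i=1}^d x_iA_i,\qquad x\in\mathbb R^d. \tag{1}$$
For $Z\subset\mathbb C$, let $Q_Z$ be the set of those $x$ for which all eigenvalues of $A(x)$ belong to $Z$. Given a stability region $D$, such as the open unit disc or the open left half-plane, we want to certify the chance constraint
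$$\mathrm{Prob}\{\xi\notin Q_D\}\le\varepsilon,\qquad \xi\sim N(0,I_d), \tag{2}$$
where $\varepsilon$ is too small for direct simulation.

Nemirovski and Shapiro [11] proposed to draw the scenarios from an *amplified* distribution. For a convex set in place of $Q_D$, their Theorem 1 implies that $\varepsilon^{-1/r^2+o(1)}$ realizations of $r\xi$ suffice, whatever the dimension. They stress that their statements depend on convexity. The set $Q_D$ is typically nonconvex, so their numerical illustration replaces it with the convex set served by a single Lyapunov certificate. This replacement can be arbitrarily conservative.

*Example 1.* The matrix
$$A(x)=\begin{bmatrix}0&x_1&0\\x_2&0&x_1\\0&-x_2&0\end{bmatrix}$$
is nilpotent for every $x$, and thus stable in discrete time. However, $A(x)A(y)$ has the eigenvalue $x_2y_1-x_1y_2$. If one norm makes both matrices contractions, this number has modulus at most 1. Taking for $x,y$ independent copies of $\sigma\xi$, we see that the probability covered by the best single certificate tends to 0 as $\sigma\to\infty$.

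We therefore ask what amplification can achieve for (2) itself. The answer depends on a margin. We require a test to accept a system only when, under perturbations amplified by factors up to $r$, its eigenvalues are very likely to stay in a smaller convex region $K\subset D$. With the pair $K,D$ we associate a number $\kappa\ge0$. For concentric discs it is the logarithm of the ratio of the radii. Our main result, Theorem 4, can be summarized as follows.

> **(!)** Let $D$ be convex, $K$ be compact and convex with nonempty interior, and $r\ge1$ be fixed. Among all adaptive randomized tests which check membership in $Q_K$ and work in every dimension, the least sample size is $\varepsilon^{-1/\Gamma+o(1)}$, where $\Gamma=1+r^2\sinh^2\kappa$. It is attained by independent scenarios from a scale mixture of normal distributions.

Thus amplification works without convexity, but for a small margin it has to be about $1/\kappa$ times stronger than in [11]. For unbounded $K$ we have $\kappa=0$, and the exponent of direct simulation cannot be improved.

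The standard sampling guarantees for nonconvex requirements use order $1/\varepsilon$ scenarios; see Tempo, Bai and Dabbene [15] and Campi, Garatti and Ramponi [2]. Choi, Deo, Lagoa and Subramanyam [4, 5] obtain fractional powers of $1/\varepsilon$ by scaling, for convex scenario programs.

The closest results which apply to the spectral radius are the dimension-free Remez inequalities of Carbery and Wright [3], Nazarov, Sodin and Volberg [9] and Fradelizi [6]. They hold for all log-concave distributions. Their sharp form, applied to high powers of $A(x)$, leads to $\cosh^2(\kappa/2)$ in place of $\Gamma$. These inequalities compare two level sets under one distribution, and so give an exponent close to 1 for a small margin. We borrow from them the idea of restricting the problem to curves. Our curves are ellipses elongated by the factor $r$. Our lower bound hides a random direction from the test, a device familiar from oracle bounds for radii of convex bodies [1]. The point is to construct a system for which the two bounds meet.

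Section 2 develops the test. Section 3 proves its optimality. Section 4 treats explicitly given matrices and other distributions.

We write $L=\ln(1/\varepsilon)$, and $\bar\Phi$ for the upper tail of $N(0,1)$. Norms are Euclidean for vectors and spectral for matrices, and $\rho$ is the spectral radius. The matrices in (1) may be complex. When $K$ and $D$ are symmetric about the real axis, passing to the real matrix of double size changes neither $Q_K$ nor $Q_D$.

## 2 The Analysis problem

Throughout, $D\ne\mathbb C$ is open and convex, $K\subset D$ is closed and convex with nonempty interior, and $\delta\in(0,1/3]$ is fixed. By the *Schur case* we mean $D=\{|\lambda|<1\}$ and $K=\{|\lambda|\le\gamma\}$ with $0<\gamma<1$.

**Definition 1.** A *test with $N$ calls* is a randomized procedure which adaptively selects at most $N$ points $x\in\mathbb R^d$, learns for each whether $x\in Q_K$, and then accepts or rejects. In the Schur case it also learns $\rho(A(x))$. The test is *reliable* if it accepts with probability at most $\delta$ whenever (2) fails. It has *resolution* $r\ge1$ if it accepts with probability at least $1-\delta$ whenever
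$$\mathrm{Prob}\{\sigma\xi\notin Q_K\}\le\varepsilon\quad\text{for all }\sigma\in[0,r]. \tag{3}$$

These are the notions of [11, Section 2], with a margin added. Intermediate levels appear in (3) because $Q_K$ need not be star-shaped.

### 2.1 Margin

For compact $K$, let $g_K$ be the Green function of the complement of $K$ with pole at infinity, extended by zero to $K$. It is continuous and subharmonic on $\mathbb C$, positive off $K$, and equals $\ln|\lambda|+O(1)$ at infinity. We refer to [14] for this and other standard facts of potential theory.

**Definition 2.** The *margin* is $\kappa=\min_{\lambda\notin D}g_K(\lambda)$ if $K$ is compact, and $\kappa=0$ otherwise. We set $t_0=\arctan(\sinh\kappa)$.

In the Schur case $\kappa=\ln(1/\gamma)$. If $D$ is the left half-plane and $K$ is the disc with diameter $[-\beta,-\alpha]$, then $\kappa=\ln\frac{\beta+\alpha}{\beta-\alpha}$. If only a decay rate is prescribed, so that $K=\{\mathrm{Re}\,\lambda\le-\alpha\}$, then $\kappa=0$.

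The following lemma replaces convexity. It says that an unstable point spoils a definite part of every centered ellipse through it. Let
$$V=\{z\in\mathbb R^d: z\notin Q_K\text{ or }-z\notin Q_K\}.$$

**Lemma 1.** *Let $K$ be compact, $x\notin Q_D$ and $y\in\mathbb R^d$. Then the set of $t\in[-\pi/2,\pi/2]$ for which $x\cos t+y\sin t\in V$ has measure at least $2t_0$.*

This is a version for spectra of the sharp Remez inequality on the circle, due for polynomials to Tikhonov and Yuditskii [16]. The proof combines subharmonicity of spectra, which goes back to Vesentini [17], with a classical construction from the theory of analytic capacity [13].

*Proof.* For $w\in\mathbb C\setminus\{0\}$, let $u(w)$ be the maximum of $g_K$ over the eigenvalues of
$$A\Big(\frac{w+w^{-1}}2\,x+\frac{w-w^{-1}}{2i}\,y\Big).$$
The function $u$ is continuous. Outside a finite set the eigenvalues are locally holomorphic in $w$, so $u$ is subharmonic there. Isolated points being removable, it is subharmonic on $\mathbb C\setminus\{0\}$. Moreover, $u(w)\le\big|\ln|w|\big|+O(1)$. Hence
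$$v(w^2)=\max\{u(w),u(-w)\}+\ln|w|$$
defines a continuous subharmonic function on $\mathbb C\setminus\{0\}$. It is bounded above near $0$, satisfies $v(\zeta)\le\ln|\zeta|+O(1)$ near $\infty$, and $v(1)\ge\kappa$.

Let $E$ be the set of zeros of $v$ on the unit circle, and let $\theta<1$ be its normalized measure. We have $e^{2it}\in E$ exactly when $x\cos t+y\sin t\notin V$. So we should prove that $\theta\le1-2t_0/\pi$, and we may assume $\theta>0$. The function
$$h(\zeta)=\frac1{2\pi}\int_E\frac{z+\zeta}{z-\zeta}\,|dz|$$
is holomorphic on $\Omega=(\mathbb C\cup\{\infty\})\setminus E$, with $h(\infty)=-\theta$. The real part of the kernel is $(1-|\zeta|^2)/|z-\zeta|^2$. Therefore $|\mathrm{Re}\,h|<1$ on $\Omega$ and $\mathrm{Re}\,h(1)=0$. Put
$$f=\tan(\pi h/4),\qquad a=\tan(\pi\theta/4),\qquad\psi=\frac{f+a}{1+af}.$$
Both $f$ and $\psi$ map $\Omega$ into the unit disc, and $\psi(\infty)=0$.

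The function $v+\ln|\psi|$ is bounded above near $0$ and $\infty$, so it extends to a subharmonic function on $\Omega$. Its upper limits at the points of $E$ are nonpositive. The maximum principle gives $v(1)\le-\ln|\psi(1)|$. Since $f(1)=ib$ with $b$ real,
$$|\psi(1)|^2=\frac{a^2+b^2}{1+a^2b^2}\ge a^2 .$$
Thus $\cot(\pi\theta/4)\ge e^\kappa=\sec t_0+\tan t_0=\cot(\pi/4-t_0/2)$, as required. ∎

### 2.2 Concentration

Let $\sigma(t)=(\cos^2t+r^2\sin^2t)^{1/2}$. Our *trial distribution* $\mathbf F_r$ is the distribution of $\sigma(t)\xi$, where $t$ is uniform on $[-\pi/2,\pi/2]$ and independent of $\xi$. Choose $t_1\in(0,t_0)$ and set
$$\Gamma_1=1+r^2\tan^2t_1,\qquad \ell=\ln\frac{\pi}{2(t_0-t_1)},\qquad q=\Big(\sqrt{L/\Gamma_1}+\sqrt\ell\Big)^2. \tag{4}$$

**Theorem 1.** *Let $K$ be compact. If $\mathbf F_r(\mathbb R^d\setminus Q_K)\le\frac12e^{-q}$, then (2) holds.*

*Proof.* We use Nelson's hypercontractive inequality [10] in the following form. Let $\xi,\zeta$ be jointly normal, each distributed as $N(0,I_d)$, with cross-covariance $\varrho I_d$. If $a,b>0$ and $ab\ge\varrho^2$, then for Borel sets $U,U'$,
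$$\mathrm{Prob}\{\xi\in U,\ \zeta\in U'\}\le\mathrm{Prob}\{\xi\in U\}^{\frac1{1+a}}\,\mathrm{Prob}\{\zeta\in U'\}^{\frac1{1+b}}. \tag{5}$$

Let $\varepsilon_*=\mathrm{Prob}\{\xi\notin Q_D\}$, which we may assume positive, and let $\xi'$ be an independent copy of $\xi$. Apply Lemma 1 with $x=\xi$ and $y=r\xi'$, and discard the angles $|t|<t_1$. Taking expectations, we get
$$\varepsilon_*e^{-\ell}\le\frac1\pi\int_{t_1\le|t|\le\pi/2}\mathrm{Prob}\{\xi\notin Q_D,\ \xi\cos t+r\xi'\sin t\in V\}\,dt .$$
For such $t$, the vector $\zeta=(\xi\cos t+r\xi'\sin t)/\sigma(t)$ is standard normal, with $\varrho^2=\cos^2t/\sigma^2(t)\le1/\Gamma_1$. Take $b=\sqrt{q/\ell}-1$ and $a=1/(b\Gamma_1)$. By (5) and Jensen's inequality in $t$,
$$\varepsilon_*e^{-\ell}\le\varepsilon_*^{\frac1{1+a}}\,\mathbf F_r(V)^{\frac1{1+b}} .$$
Since $\mathbf F_r$ is symmetric, $\mathbf F_r(V)\le e^{-q}$. Consequently,
$$\ln(1/\varepsilon_*)\ge(1+b\Gamma_1)\big(\sqrt{q\ell}-\ell\big)\ge\Gamma_1\big(\sqrt q-\sqrt\ell\big)^2=L .\qquad∎$$

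### 2.3 The test

> **(S)** *Draw $N=\lceil2e^q\ln(1/\delta)\rceil$ independent scenarios from $\mathbf F_r$. Accept if all of them belong to $Q_K$.*

**Theorem 2.** *For compact $K$ and all $d,m$, test (S) is reliable. If $N\varepsilon\le\delta$, it has resolution $r$.*

*Proof.* If (2) fails, then by Theorem 1 the probability of acceptance is at most $(1-\frac12e^{-q})^N\le\delta$. Under (3), each scenario misses $Q_K$ with probability at most $\varepsilon$, because $1\le\sigma(t)\le r$. ∎

For instance, let $\kappa\le1\le L$, $t_1=t_0/2$ and $r=\sqrt L\cot t_1$. Then $q\le2+2\ln(\pi/t_0)$, so that
$$r=O(1)\,\kappa^{-1}\sqrt{\ln(1/\varepsilon)},\qquad N=O(1)\,\kappa^{-2}\ln(1/\delta). \tag{6}$$

*Numerical illustration.* Take the Schur case with $\gamma=1/2$, $\varepsilon=10^{-12}$, $\delta=10^{-6}$, $r=10$ and $\tan t_1=1/2$. Then $\tan t_0=3/4$, $\Gamma_1=26$ and $q<6.27$. Test (S) uses fewer than 15,000 scenarios, for a system of any size.

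## 3 The limits of amplification

### 3.1 The extremal system

We first construct a system with one parameter which leaves $D$ almost as fast as the margin permits.

**Lemma 2.** *For every $\kappa'>\kappa$ there is a matrix pencil $B(\tau)=B_0+\tau B_1$, depending only on $K,D,\kappa'$, such that*

(i) *for $\tau\in[-1,1]$, all eigenvalues of $B(\tau)$ belong to $K$;*

(ii) *for real $y$ with $|y|\ge\sinh\kappa'$, some eigenvalue of $B(iy)$ is outside $D$.*

*In the Schur case one can take $\kappa'=\kappa$ and*
$$B(\tau)=\gamma\begin{bmatrix}2\tau&-1\\1&0\end{bmatrix}, \tag{7}$$
*and then $\rho(B(\tau))$ is a nondecreasing function of $|\tau|$ for real $\tau$.*

*Proof.* The eigenvalues of (7) are $\gamma(\tau\pm\sqrt{\tau^2-1})$, which settles the Schur case.

In general, there are a point $\lambda_*\notin D$ and a compact convex set $K'\subset\operatorname{int}K$ with nonempty interior such that $g_{K'}(\lambda_*)<\kappa'$. For compact $K$, shrink $K$ slightly towards an interior point. For unbounded $K$, let $K'$ contain a long initial segment of a ray lying in $\operatorname{int}K$. The Green function of this segment majorizes $g_{K'}$, and its value at a fixed point tends to 0 as the length grows.

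By Hilbert's lemniscate theorem [14, Section 5.5], there is a polynomial $p$ with $\max_{K'}|p|=1$ and $|p|>1$ outside $K$. If $k=\deg p$, the Bernstein–Walsh inequality (ibid.) gives $|p|\le\exp\{kg_{K'}\}$. Replacing $p$ by a high power and multiplying it by a unimodular constant, we can ensure that $k$ is divisible by 4 and
$$0<p(\lambda_*)\le\cosh(k\kappa').$$

We claim that $p$ attains outside $D$ every real value $\ge p(\lambda_*)$. Choose $\nu\ne0$ such that the half-plane $\Pi=\{\mathrm{Re}((\lambda-\lambda_*)/\nu)\ge0\}$ misses $D$. The zeros $a_1,\dots,a_k$ of $p$ lie in $K$. Hence on $\Pi$,
$$\mathrm{Re}\,\frac{\nu p'(\lambda)}{p(\lambda)}=\sum_j\mathrm{Re}\,\frac\nu{\lambda-a_j}>0 .$$
It follows that the solution of $\dot\lambda=p(\lambda)/p'(\lambda)$, $\lambda(0)=\lambda_*$, stays in $\Pi$. It satisfies $p(\lambda(t))=e^tp(\lambda_*)$. So it is bounded on bounded time intervals and exists for all $t\ge0$, which proves the claim.

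Let $T_k(\tau)=2^{k-1}\prod_j(\tau-b_j)$ be the Chebyshev polynomial, $a$ be the leading coefficient of $p$, and $Z$ be the $k\times k$ cyclic shift. Choose $\beta$ with $\beta^k=2^{k-1}/a$ and put
$$B(\tau)=\operatorname{diag}(a_j)+\beta Z\operatorname{diag}(\tau-b_j).$$
Then $a\det(\lambda I-B(\tau))=p(\lambda)-T_k(\tau)$. Since $|T_k|\le1$ on $[-1,1]$, (i) holds. Since $T_k(i\sinh s)=\cosh(ks)$, the claim yields (ii). ∎

Now we introduce many parameters. Let $S(x)$ be a real rectangular matrix depending linearly on $x\in\mathbb R^d$, and let $c,R>0$. Define
$$X=\begin{bmatrix}x^T\otimes I&S(x)^T\end{bmatrix},\qquad Y=\begin{bmatrix}x\otimes I\\-cS(x)\end{bmatrix},\qquad W(x)=\frac1R\begin{bmatrix}0&X\\Y&0\end{bmatrix},$$
$$H(x)=B_0\otimes I+B_1\otimes W(x),\qquad\varphi(x)=c\|S(x)\|^2. \tag{8}$$
The matrix $H(x)$ is affine in $x$.

**Lemma 3.** (i) *If $\varphi(x)\le\|x\|^2$, the eigenvalues of $W(x)$ are real, with modulus at most $\|x\|/R$. If also $\|x\|\le R$, all eigenvalues of $H(x)$ belong to $K$.*

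(ii) *If $\varphi(x)\ge\|x\|^2+R^2\sinh^2\kappa'$, then $H(x)$ has an eigenvalue outside $D$.*

*Proof.* The nonzero eigenvalues of $W(x)$ are $\pm\sqrt\mu/R$, where $\mu$ runs through the nonzero eigenvalues of the symmetric matrix $XY=\|x\|^2I-cS(x)^TS(x)$. The eigenvalues of $XY$ are at most $\|x\|^2$, and the least one is $\|x\|^2-\varphi(x)$. Triangularizing $W(x)$, we see that the spectrum of $H(x)$ is the union of the spectra of $B(\tau)$ over the eigenvalues $\tau$ of $W(x)$. It remains to apply Lemma 2. ∎

### 3.2 Lower bound

**Theorem 3.** *Let $\eta>0$, $r\ge1$, $d\ge2L/\eta^2$ and*
$$\Gamma_\eta=(1+\eta)^2\big(1+r^2\sinh^2(\kappa+\eta)\big).$$
*There is a constant $C=C(K,D,\eta)$ with the following property. If a test with $N$ calls is reliable and has resolution $r$ for all systems (1) with $m\le Cd$, then*
$$\bar\Phi\Big(\sqrt{2\Gamma_\eta\ln(8N)}\Big)\le\varepsilon. \tag{9}$$

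*Proof.* Suppose that (9) fails. Take the pencil from Lemma 2 with $\kappa'=\kappa+\eta$, using (7) in the Schur case. Put $R=(1+\eta)r\sqrt d$ and $c=1/(2\ln(8N))$. For $e\in\{\pm1\}^d\cup\{0\}$, let $W_e,H_e,\varphi_e$ be given by (8) with the $1\times1$ matrix $S(x)=e^Tx$.

Fix $a\in\operatorname{int}K$ and $b\in\partial K$, and let
$$G(x)=\tfrac{a+b}2I+\tfrac{b-a}2W_0(x).$$
The eigenvalues of $W_0(x)$ are $0$ and $\pm\|x\|/R$. By convexity of $K$, the spectrum of $G(x)$ lies in $K$ exactly when $\|x\|\le R$. Consider the block-diagonal systems
$$A^e(x)=G(x)\oplus H_0(x)\oplus H_e(x).$$
They have a common size, which is at most $Cd$.

*The system $A^0$ must be accepted.* For this system $Q_K$ is the ball of radius $R$. By Gaussian concentration,
$$\mathrm{Prob}\{\|\xi\|>(1+\eta)\sqrt d\}\le\exp\{-\eta^2d/2\}\le\varepsilon,$$
so (3) holds.

*The systems $A^e$ with $e\ne0$ must be rejected.* By Lemma 3(ii), $\xi\notin Q_D$ whenever $\|\xi\|\le(1+\eta)\sqrt d$ and $(e^T\xi)^2/d\ge2\Gamma_\eta\ln(8N)$. This event has probability at least
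$$2\bar\Phi\Big(\sqrt{2\Gamma_\eta\ln(8N)}\Big)-\varepsilon>\varepsilon .$$

*The test cannot distinguish them.* Suppose that $\varphi_e(x)\le\|x\|^2$. By Lemma 3(i), for both $A^e$ and $A^0$ we have $x\in Q_K$ exactly when $\|x\|\le R$. In the Schur case, the monotonicity in Lemma 2 gives $\rho(H_e(x))\le\rho(H_0(x))$, so the two systems also have the same spectral radius at $x$. Thus the answers can differ only in the cone $\{\varphi_e(x)>\|x\|^2\}$.

Let $e$ be uniform on $\{\pm1\}^d$. By Hoeffding's inequality, a fixed point lies in this cone with probability at most $2\exp\{-\ln(8N)\}=1/(4N)$. Fix the internal randomness of the test and run it on $A^0$. With probability at least $3/4$ over $e$, all points of this run miss the cone, and then the run on $A^e$ is identical. Therefore some $A^e$ with $e\neq0$ is accepted with probability at least $1-\delta-\frac14>\delta$. This contradicts reliability. ∎

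### 3.3 Main result

Let $N_*(\varepsilon,r)$ be the least $N$ such that, for every $d$, some test with $N$ calls is reliable and has resolution $r$ for all systems (1). If there is no such $N$, put $N_*=\infty$.

**Theorem 4.** *Let $K,D,\delta$ be fixed, $\xi\sim N(0,I_d)$, and $\varepsilon\to0$.*

(i) *If $K$ is compact and $r\ge1$ is fixed, then*
$$\frac{\ln N_*(\varepsilon,r)}{\ln(1/\varepsilon)}\to\frac1{1+r^2\sinh^2\kappa}.$$

(ii) *Let $K$ be compact, and let $N=N(\varepsilon)\to\infty$ with $\ln N=o(\ln(1/\varepsilon))$. Then the best resolution attainable with $N$ calls is*
$$\inf\{r:N_*(\varepsilon,r)\le N\}=\frac{1+o(1)}{\sinh\kappa}\sqrt{\frac{\ln(1/\varepsilon)}{\ln N}} .$$

(iii) *If $K$ is unbounded, then $N_*(\varepsilon,r)\ge\varepsilon^{-1+o(1)}$ for every fixed $r$.*

*Proof.* Since $\ln\bar\Phi(s)\sim-s^2/2$, relation (9) implies
$$\Gamma_\eta\ln(8N)\ge(1-o(1))L,$$
where $o(1)$ depends on $\varepsilon$ only. Letting first $\varepsilon\to0$ and then $\eta\to0$, we get all three lower bounds.

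For the upper bounds, fix $t_1<t_0$. In case (i), test (S) uses $\varepsilon^{-1/\Gamma_1+o(1)}$ scenarios, with $\Gamma_1>1$. In case (ii), take $r=(1+\eta)\sqrt{L/\ln N}\cot t_1$. Then $q\le((1+\eta)^{-2}+o(1))\ln N$, so (S) eventually uses at most $N$ scenarios. In both cases the sample size is $o(1/\varepsilon)$, and Theorem 2 applies. Now let $t_1\to t_0$ and $\eta\to0$. ∎

*Remark 1.* For fixed $\eta$, Theorem 3 needs only $d,m=O(\ln(1/\varepsilon))$. Hence the exponents in (i) and (iii) cannot be lowered by allowing an additional factor polynomial in $d$ and $m$.

## 4 Other settings

In this section we restrict ourselves to the Schur case.

### 4.1 The case of explicitly given matrices

An algorithm which reads the matrices $A_i$ can find the hidden vector $e$. We show that it still cannot lower the power of $1/\kappa$ in (6). Worst-case real stability margins are known to be hard to approximate [7]. The issue here is the dependence on $\kappa$.

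**Theorem 5.** *Let $0\le\alpha<1$ and $C>0$. Suppose that a randomized algorithm receives rational $A_0,\dots,A_d,\gamma,\varepsilon$ and runs in time polynomial in $1/\kappa$ and the input length. If it is reliable and has resolution $r=\max\{1,\kappa^{-\alpha}(dmL)^C\}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Given a graph with $d$ vertices and an integer $2\le k<d$, we decide whether its clique number $\omega$ exceeds $k$. We may assume $d$ large. Following the idea of Nesterov [12], define the matrix $S(x)$, with rows indexed by the edges, by
$$(S(x)y)_{\{i,j\}}=x_iy_j+x_jy_i .$$
For each $z$, the bilinear form $z^TS(x)y$ is symmetric in $x,y$. So its largest modulus over unit vectors is attained with $y=x$. The Motzkin–Straus theorem [8] states that the maximum of $\sum_{\text{edges}}u_iu_j$ over the standard simplex is $\frac12(1-1/\omega)$. With $c=k/(2k-2)$ we obtain
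$$\max_{\|x\|=1}\varphi(x)=4c\max_{\|x\|=1}\sum_{\text{edges}}x_i^2x_j^2=\frac{1-1/\omega}{1-1/k}\le2 .$$

Let $A=H$ be given by (7) and (8), so that $m\le4d^2$. Take $\varepsilon=2^{-d^2}$, $\gamma=1-d^{-M}$, and an integer $R\in[2rd,4rd]$. For a sufficiently large integer $M=M(\alpha,C)$ we have $r\sinh\kappa\le1/(6d^2)$, whence $R^2\sinh^2\kappa\le1/(2d^2)$. Both $1/\kappa$ and the input length are polynomial in $d$.

If $\omega\le k$, then $\varphi(x)\le\|x\|^2$ everywhere, so $Q_K$ contains the ball of radius $R$. Since
$$\mathrm{Prob}\{\|\xi\|>2d\}\le\exp\{-(2d-\sqrt d)^2/2\}\le\varepsilon,$$
condition (3) holds.

If $\omega>k$, then $\varphi(x_*)\ge k^2/(k^2-1)\ge1+d^{-2}$ for some unit vector $x_*$. The seminorm $\sqrt\varphi$ is $\sqrt2$-Lipschitz. So for $\|x-x_*\|\le s:=1/(14d^2)$,
$$\varphi(x)-\|x\|^2\ge(\varphi(x_*)-4s)-(1+3s)\ge1/(2d^2).$$
By Lemma 3(ii), this ball misses $Q_D$. Its probability is at least $\exp\{-O(d\ln d)\}>\varepsilon$, so (2) fails. Thus the algorithm separates the two cases. ∎

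### 4.2 Other distributions

In [11], concentration is also established for the uniform distribution on the vertices of a cube, and majorization allows normal scenarios to certify non-normal perturbations. Neither device extends to stability.

We need a simple observation. Let a form $P$ of degree $k\ge2$ be a sum of $n$ products of $k$ linear forms. Take $n$ directed cycles of length $k$ which share one vertex and are otherwise disjoint. Label the arcs of each cycle with the factors of one product, and let $M_P(x)$ be the weighted adjacency matrix, of size $m$. No two cycles are disjoint, so its characteristic polynomial is $\lambda^{m-k}(\lambda^k-P(x))$. Hence $\rho(M_P(x))=|P(x)|^{1/k}$.

**Proposition 1.** *Let $\xi$ be uniform on $\{\pm1\}^d$, $d\ge2$, and let $\varepsilon=2^{-d}$. Whatever $\gamma$ and $r$ are, a reliable test with resolution $r$ needs at least $1/(6\varepsilon)$ calls.*

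*Proof.* Put $k=2d-2$. For $e=(e_2,\dots,e_d)\in\{\pm1\}^{d-1}$, let
$$P_e(x)=\prod_{i=2}^d(x_1+e_ix_i)^2,\qquad P_{ij}(x)=(x_1^2-x_i^2)(2x_j)^{k-2}.$$
Let $A^0$ be the direct sum of all $M_{P_{ij}}$ and a zero block. Let $A^e$ have $M_{P_e}$ in place of the zero block.

The matrix $A^0(x)$ is nilpotent at every multiple of a vertex, so $A^0$ satisfies (3). The system $A^e$ has spectral radius 2 at $\pm(1,e)$, so it violates (2).

If $e_ix_1x_i\le0$ for some $i$, then $(x_1+e_ix_i)^2\le|x_1^2-x_i^2|$, and thus $P_e(x)\le\max_j|P_{ij}(x)|$. Hence a given call distinguishes $A^e$ from $A^0$ for at most one $e$. Arguing as in Theorem 3, we get $N2^{1-d}\ge1-2\delta\ge1/3$. ∎

*Example 2.* The uniform distribution on $[-1,1]^d$ is majorized by $N(0,\frac\pi2I_d)$ [11, Corollary 1]. For even $d$, let $A=M_P$ with
$$P(x)=\frac{15}d\sum_{i=1}^{d/2}\big(x_{2i-1}^4-6x_{2i-1}^2x_{2i}^2+x_{2i}^4\big).$$
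Under the uniform distribution each bracket has mean $-4/15$. So $P\to-2$ in probability as $d\to\infty$, and the system is unstable with probability tending to 1. Under $N(0,\sigma^2I_d)$, the form $P$ has mean 0 and variance $O(\sigma^8/d)$. Thus the spectral radius at normal scenarios tends to 0 in probability for every amplification $\sigma=o(d^{1/8})$.

### Concluding remarks

Under normal perturbations, amplified scenarios certify stability itself, with a sample size independent of both dimensions. The exponent $1/r^2$ available for convex sets becomes $1/(1+r^2\sinh^2\kappa)$, and no test in the sense of Definition 1 does better. Our upper bound is proved for normal perturbations only. For algorithms which read the matrices, we have shown that the power of $1/\kappa$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not know whether such algorithms can reduce the factor $\sqrt{\ln(1/\varepsilon)}$ to a smaller power of the logarithm.
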